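# How Much Generalization Does Compression Imply? The Exact Rate for Prequential Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The prequential regret of a learner is the number of bits by which its sequential code for the training labels exceeds the code length under its final model. Yang et al. (2026) propose this quantity as a basis for generalization bounds and leave open a bound on the population risk. We determine the best such bound for maximum likelihood learners. If per-example code lengths have resolution $\kappa$ and range $\beta$, the largest expected generalization gap compatible with expected regret $r$ on $m$ examples is
$$(1+o(1))\,\beta\,\min\Big\{1,\ \frac{r}{\kappa\,\ln m\,\ln\ln m}\Big\}.$$
Regret therefore does control the final model, but the effective sample size is $\ln m\ln\ln m$ rather than $m$. The upper bound needs no assumption on capacity, label noise, or the shape of the learning curve. The lower bound is attained by a deterministic learner that fits its training data exactly. The same rate is optimal for warm-started training to zero error, with any architecture and optimizer.

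## 1 Introduction

A basic question about the minimum description length (MDL) principle is what a short code for the training data says about the model that training returns. The prequential code [2, 3] encodes each label with a model fitted to the preceding examples, and it compresses well even with deep networks [4]. However, it never evaluates the final model on a new example.

Three standard approaches deal with this difficulty. First, online-to-batch conversion returns an average of the intermediate models, or one selected among them [5–8]. Second, one can assume that the risk never increases with the sample size [9, 10], although this fails even for empirical risk minimization [11]. Third, sample compression applies when the final model can be rebuilt from the examples on which the learner erred [12, 13]. None of these covers the final model of a general learner that refits on all of its data.

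Yang et al. [1] address this case. They relate the prequential regret $R$ to a description length of the trained parameter, state two transductive generalization bounds in terms of $\mathbb E R$, and ask for a population-risk version. We ask how strong such a result can be: *what is the largest generalization gap that a given prequential regret allows?*

**Contributions.** Our results are the following.

- We observe that both transductive bounds of [1] hold for every possible test error (Section 3). Under their hypotheses alone, no useful bound exists (Section 4).
- We construct an interpolating maximum likelihood learner that makes at most $(1+o(1))\ln m\ln\ln m$ mistakes in expectation, yet ends with test error $1-o(1)$ (Section 4).
- We prove a matching population-risk bound for maximum likelihood with finite-precision code lengths, including the leading constant and allowing arbitrary noise. We obtain the same rate for warm-started interpolating learners (Section 5).

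**Related work.** Beyond the approaches above, three lines of work are closest. First, Grünwald and Kotłowski [14] ask when cumulative risk bounds imply risk bounds at a single sample size. Their motivating case is Bayesian prediction, while we treat maximum likelihood. Second, Loog et al. [11] show that the learning curve of empirical risk minimization can rise. Our results determine how much regret must precede a peak of a given height. Third, Qiu et al. [15] obtain generalization bounds from an actual code for a model trained on self-generated data, which is a different quantity from $R$. To our knowledge, no capacity-free bound on the risk of the final maximum likelihood model in terms of $\mathbb E R$ was previously known.

Our construction borrows from Grünwald and Langford [16] the use of a long list of classifiers with independent errors. Our upper bound uses the cycle lemma of Dvoretzky and Motzkin [17] and the be-the-leader decomposition [18].

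**Organization.** Section 2 fixes the setting, and Section 3 examines the existing bounds. Section 4 gives the construction, and Section 5 shows that it is optimal. The proofs are in Appendix A.

## 2 Preliminary: The Prequential Maximum Likelihood Code

Let $z_i=(x_i,y_i)$, $1\le i\le m$, be i.i.d. from $P$, with labels in a finite set. A *model class* is a family $\{Q_\theta(y\mid x)\}_{\theta\in\Theta}$, where $\Theta$ is countable and has a fixed enumeration. We write
$$\ell(\theta,z)=-\log_2Q_\theta(y\mid x),\qquad L_t(\theta)=\sum_{i\le t}\ell(\theta,z_i),\qquad \mathrm{risk}(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z).$$
A *learner* produces $\theta_0,\dots,\theta_m$, where $\theta_t$ may depend on $z_1,\dots,z_t$, on $m$, and on an independent random seed. Throughout, $\Lambda_m=\ln m\,\ln\ln m$.

### 2.1 Regret and generalization gap

**Definition 2.1 (Regret and gap).** Let $L_{\rm preq}=\sum_{t=1}^m\ell(\theta_{t-1},z_t)$ and $\hat L=L_m(\theta_m)$. The *regret* and the *generalization gap* are
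$$R=L_{\rm preq}-\hat L,\qquad G=\mathrm{risk}(\theta_m)-\hat L/m .$$

If $\mathbb E\,\mathrm{risk}(\theta_t)$ is nonincreasing in $t$, then $\mathbb EG\le\mathbb ER/m$. This is the natural benchmark for our results.

### 2.2 Maximum likelihood at finite precision

**Definition 2.2 (ML learner).** A *maximum likelihood (ML) learner* chooses $\theta_t\in\arg\min_\theta L_t(\theta)$ and breaks ties by one of two rules.

- *Fixed order:* $\theta_t$ is the first minimizer in the enumeration.
- *Warm start:* $\theta_t=\theta_{t-1}$ if $\theta_{t-1}$ is still a minimizer. Otherwise $\theta_t$ is an arbitrary minimizer.

Some rule is needed. Without one, a learner could hold a perfect model until time $m-1$ and then switch to a lookup table, with zero regret.

**Definition 2.3 (Resolution and range).** Let $\beta$ be a positive integer multiple of $\kappa>0$. A model class has *resolution* $\kappa$ and *range* $\beta$ under $P$ if there is a constant $\ell_0$ such that
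$$\ell(\theta,z)-\ell_0\in\{0,\kappa,2\kappa,\dots,\beta\}$$
for all $\theta$ and $P$-almost all $z$.

The standard example, with $\beta=\kappa$, is a class of binary classifiers in which each gives a fixed probability above $1/2$ to its predicted label. Maximum likelihood is then empirical risk minimization for the 0–1 loss. Here $R/\kappa$ is the number of online mistakes minus the number of training errors, and $G/\kappa$ is test error minus training error.

## 3 The Existing Regret Bounds Are Vacuous

The bounds of [1] assume a discrete parameter space, $R\ge0$, and an *interpolation-genericity* condition. This condition requires the likelihood $2^{-\hat L}$ to be at least the conditional probability of the training labels given the inputs and $\theta_m$. It holds whenever $\hat L=0$.

Consider $n$ test examples and a model with $a$ training errors. Theorem 5.3 of [1] bounds the number of test errors, with probability $1-\delta$, by the largest $b$ such that
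$$\sum_{t=b}^{a+b}\binom nt\binom m{a+b-t}\Big/\binom{m+n}{a+b}\ \ge\ \frac{\delta\,2^{-2\mathbb ER/\delta}}{2\binom{m+n}m}.\tag{1}$$
For training and test error rates $e$ and $e'$, Theorem 5.5 of [1] has the form
$$m\,\mathrm{kl}\Big(e\,\Big\|\,\frac{me+ne'}{m+n}\Big)\le\log\binom{m+n}m+(\text{nonnegative terms}).\tag{2}$$

**Proposition 3.1.** *Inequality (1) always holds at $b=n$, and inequality (2) holds for all $e,e'\in[0,1]$.*

Thus neither bound excludes a test error of 100%. In both, the cause is the binomial coefficient paid for encoding the train/test split. We next show that this term cannot simply be removed.

## 4 Small Regret Does Not Prevent Memorization

**The intuition.** An interpolating ML learner changes its model only after a mistake. To end with a bad model while making few mistakes, it must therefore make a mistake just before the data run out.

With $s$ examples left, a model with error rate $c/s$ survives to the end with probability about $e^{-c}$. At this error rate, reducing $\ln s$ by one takes about $c$ mistakes. To get through all $\ln m$ scales without stalling, the learner needs $c\approx\ln\ln m$, for a total of about $\Lambda_m$ mistakes. A fixed list of models can carry out this schedule.

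**Theorem 4.1 (Memorization at small regret).** *Let $m\ge2$, $0<\eta\le1$, $0<w\le m$, and $J=\lceil\log_{1+\eta}(m/w)\rceil$. For any $\kappa,\beta$ as in Definition 2.3, there are a distribution with binary labels and a finite model class of resolution $\kappa$ and range $\beta$ on which the fixed-order ML learner has the following properties.*

1. *It satisfies $L_t(\theta_t)=0$ for all $t\le m$, and it also obeys the warm-start rule.*
2. *For $t<m$, we have $\ell(\theta_t,z)\le\kappa$ for $P$-almost all $z$, and*
$$\mathbb E\,\mathrm{risk}(\theta_t)\le\frac{\kappa(1+\eta)(w+1)}{m-t}.$$
3. *With probability at least $1-2(J+1)e^{-w}-\frac1{2m}$, the final model has loss $\beta$ on a set of $P$-measure $1-m^{-2}$.*

*In particular, $\eta=1/\ln\ln m$ and $w=\ln\ln m+2\ln\ln\ln m$ give*
$$\mathbb ER\le(1+o(1))\,\kappa\Lambda_m,\qquad \mathbb EG\ge(1-o(1))\,\beta .\tag{3}$$

The effect is visible at ordinary sample sizes. Take $\beta=\kappa>1$, so that a nonzero loss is a misclassification, and let $m=50{,}000$, $\eta=1/4$, $w=9$. The learner makes fewer than 143 mistakes in expectation over the whole run, and its expected final test error exceeds 99%.

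**Remark 4.2 (The hypotheses of [1]).** The learner is deterministic, $\Theta$ is finite, and $\hat L=0$, so all the hypotheses in Section 3 hold. Taking $\beta=2$ and $\kappa\le\varepsilon/m$ gives $R\le\varepsilon$ on every sample, with expected test error $1-o(1)$. A further assumption, such as finite resolution, is therefore necessary.

**Remark 4.3 (Blocks).** The experiments of [1] retrain only after each of $K=40$ blocks. A block that starts after $t$ examples has at most $m-t$ examples. By property 2, our example has expected regret at most $(1+o(1))K\kappa\ln\ln m$ for every partition into $K$ blocks.

**Remark 4.4 (Convex training).** For $\beta=\kappa>1$, the classifiers $\theta_1,\dots,\theta_m$ are also the $\ell_1$ maximum-margin linear classifiers for a fixed feature map (Appendix A.2).

## 5 From Prequential Regret to Population Risk

We now show that no learner of the types considered can memorize more cheaply. The first ingredient bounds how accurately a random event can be timed when its rate may change only when the event occurs.

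**Lemma 5.1 (Timing lemma).** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)_{t=0}^n$, and let $p_t=\Pr(\xi_{t+1}=1\mid\mathcal F_t)$. Suppose that $p_t=p_{t-1}$ whenever $\xi_t=0$. If $u=\ln(n/s)$ and $s\ge u$, then, as $u\to\infty$,*
$$\Pr(\xi_t=1\text{ for some }t\ge n-s)\le\frac{1+o(1)}{u\ln u}\;\mathbb E\sum_{t=1}^n\xi_t ,$$
*where the $o(1)$ term depends only on $u$.*

### 5.1 Interpolating learners

A model classifies $(x,y)$ correctly if it gives $y$ strictly more probability than any other label. Let $\mathrm{err}(\theta)$ be the probability that it fails to do so. A learner is *conservative* if $\theta_t=\theta_{t-1}$ whenever $\theta_{t-1}$ classifies $z_t$ correctly. This includes any network that is warm-started after each example and trained until it first reaches zero training error.

**Theorem 5.2 (Conservative learners).** *Every conservative learner satisfies*
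$$\mathbb E\,\mathrm{err}(\theta_m)\le(1+o(1))\,\frac{\mathbb ER+\mathbb E\hat L}{\Lambda_m},$$
*where the $o(1)$ term depends only on $m$. The constant $1$ is optimal, even when $\hat L=0$.*

No assumption on resolution is needed here.

### 5.2 Maximum likelihood learners

Under label noise, $\hat L$ may be linear in $m$, and Theorem 5.2 then says nothing. The many unavoidable mistakes cost no regret, so one might expect them to provide a free clock. Our main theorem shows that they do not.

**Theorem 5.3 (The optimal bound).** *Consider model classes and distributions with resolution $\kappa$ and range $\beta$. All $o(1)$ terms below depend only on $m$.*

1. *(Finite samples.) For $m\ge4$, every ML learner satisfies*
$$\mathbb EG\le\frac\beta\kappa\cdot\frac{6\,\mathbb ER}{\lfloor\log_2m\rfloor-1}.$$
2. *(Sharp rate.) Every ML learner satisfies*
$$\mathbb EG\le(1+o(1))\,\frac\beta\kappa\cdot\frac{\mathbb ER}{\ln m\,\ln\ln m}.$$
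3. *(Optimality.) For every $r>0$, the supremum of $\mathbb EG$ over all such classes, distributions, and ML learners with $\mathbb ER\le r$ is*
$$(1+o(1))\,\beta\,\min\Big\{1,\frac r{\kappa\Lambda_m}\Big\}.$$
*The same formula holds when the supremum is restricted to finite classes and fixed-order learners with $\hat L=0$.*

**Remark 5.4.** The proof of part 2 compares the learner with one of its own earlier models. Exchangeability and the cycle lemma show that, on most time scales, the minimal training loss grows exactly as the loss of this reference model does. On those scales the learner is conservative relative to the reference, and Lemma 5.1 applies.

**Remark 5.5.** We have $\mathbb E\hat L/m\le\inf_\theta\mathrm{risk}(\theta)$. Markov's inequality therefore gives, with probability at least $1-\delta$,
$$\mathrm{risk}(\theta_m)\le\inf_\theta\mathrm{risk}(\theta)+(1+o(1))\frac{\beta\,\mathbb ER}{\kappa\,\delta\,\Lambda_m}.$$
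This is a population-risk bound in terms of the same quantity $\mathbb ER/\delta$ that appears in [1].

## 6 Conclusion

For maximum likelihood with fixed resolution and range, expected regret $o(\ln m\ln\ln m)$ forces the expected generalization gap to vanish. Expected regret $(1+o(1))\kappa\ln m\ln\ln m$ already permits the largest possible gap, and the worst case grows linearly in between. An explanation of the strong correlations measured in [1] must therefore use properties of the data or the training procedure beyond the value of the regret.

**Limitations and future work.** The $o(1)$ terms in our upper bounds decay slowly. The construction uses exponentially many input features, and we do not know whether a linear classifier in polynomial dimension can attain the same rate. Our upper bounds also do not cover training for a fixed number of epochs, which is in general neither exact maximum likelihood nor conservative.

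## A Proofs

### A.1 Proof of Proposition 3.1

At $b=n$, the left side of (1) is
$$\binom ma\Big/\binom{m+n}{a+n}=\binom{a+n}a\Big/\binom{m+n}m\ge1\Big/\binom{m+n}m,$$
which exceeds the right side.

For (2), let $\bar e=(me+ne')/(m+n)$. Then $\bar e\ge\frac m{m+n}e$ and $1-\bar e\ge\frac m{m+n}(1-e)$. Hence
$$m\,\mathrm{kl}(e\|\bar e)\le m\log\frac{m+n}m\le\log\binom{m+n}m.\qquad∎$$

### A.2 Proof of Theorem 4.1

*Step 1: The construction.* For $0\le j\le J$, put
$$\lambda_j=\frac wm(1+\eta)^j,\qquad N_j=\lceil e^{\lambda_jm-w}\rceil .$$
Then $\lambda_J\ge1$ and $N_j\le2e^{\lambda_jm-w}$.

An input consists of independent coordinates: a fair bit, which is also the label; an identifier $\iota$, uniform on $\{1,\dots,m^3\}$; and bits $b_{j,k}$, $1\le k\le N_j$, with $\Pr(b_{j,k}=0)=e^{-\lambda_j}$.

We specify a model by its loss $\ell\ge0$ at each input. It gives probability $2^{-\ell}$ to the true label and the rest to the other label. The enumeration lists, in this order:

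- (a) the *timers* $(j,k)$, by increasing level $j$, with loss $\kappa b_{j,k}$;
- (b) the sets $A$ of fewer than $m$ identifiers, with loss $\kappa\mathbf 1\{\iota\notin A\}$;
- (c) the sets $A$ of exactly $m$ identifiers, with loss $\beta\mathbf 1\{\iota\notin A\}$.

At each time $t\le m$, some model has $L_t=0$, and the learner holds the first such model. The set of these models shrinks with $t$, which proves property 1.

*Step 2: Intermediate models.* Let $t<m$ and $s=m-t$. Then $\theta_t$ has type (a) or (b), so its loss is at most $\kappa$ and $p_t:=\mathrm{risk}(\theta_t)/\kappa\le1$.

For $v\in[w/m,1]$, choose $j$ with $v\le\lambda_j\le(1+\eta)v$. If some timer at level $j$ has $L_t=0$, then $\theta_t$ is a timer at level at most $j$, and $p_t\le\lambda_j$. Therefore
$$\Pr\big(p_t>(1+\eta)v\big)\le(1-e^{-\lambda_jt})^{N_j}\le\exp(-e^{\lambda_js-w})\le\exp(-e^{vs-w}).$$
For $v>1$ the probability is zero. Integrating,
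$$\frac{\mathbb Ep_t}{1+\eta}\le\frac ws+\int_{w/s}^\infty\exp(-e^{vs-w})\,dv\le\frac{w+1}s .$$
This proves property 2.

*Step 3: The final model.* The probability that some timer has $L_m=0$ is at most $\sum_jN_je^{-\lambda_jm}\le2(J+1)e^{-w}$. The probability that two identifiers coincide is at most $1/(2m)$. Outside these events, $\theta_m$ has type (c), which proves property 3.

Summing property 2 gives $\mathbb ER\le\kappa(1+\eta)(w+1)\sum_{s=1}^m1/s$. For the stated $\eta$ and $w$, we have $(J+1)e^{-w}=O(1/\ln\ln m)$. This proves (3). ∎

*Proof of Remark 4.4.* Let $e_i(x)\in\{0,1\}$ indicate that the $i$-th model errs at $x$, and let $y(x)\in\{\pm1\}$ be the label. Use the features
$$\phi_i(x)=\frac{y(x)\,(1-\frac32e_i(x))}{1+i\varepsilon}.$$
After rescaling the weights, the maximum-margin program minimizes $\sum_i(1+i\varepsilon)|v_i|$ subject to $\sum_iv_i(1-\frac32e_i(x))\ge1$ for each training input $x$.

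At $\varepsilon=0$, its solutions are exactly the probability vectors supported on models with no training error. For small $\varepsilon>0$, the unique solution of this linear program is the vertex of that simplex with the smallest index. There are finitely many samples of size at most $m$, so one $\varepsilon$ works for all of them. ∎

### A.3 Proof of Lemma 5.1

*Step 1: A potential.* Put $A=\ln u$ and $v_0=u/\ln u$, and define
$$V(v)=v+(A-1)(v-v_0)_+,\qquad\Psi(x)=V\Big(\ln\frac n{\max\{x,s\}}\Big)\quad(x\le n).$$
The function $\Psi$ is nonincreasing and has Lipschitz constant at most $A/s=o(1)$. It satisfies $\Psi(n)=0$, and $\Psi(x)=V(u)\sim u\ln u$ for $x\le s$.

Call $t$ a *tick* if $\xi_t=1$. Consider time $0$ or a tick, with $x>s$ steps remaining and current rate $p$. Conditionally on the past, the waiting time $W$ until the next tick is geometric with parameter $p$, up to the horizon. We claim that, uniformly in $x$ and $p$,
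$$\mathbb E[\Psi(x-W);\,W\le x]\le\Psi(x)+(1+o(1))\Pr(W\le x).\tag{4}$$

*Step 2: Proof of (4).* The case $p=0$ is trivial, and $p=1$ follows from the Lipschitz bound. Otherwise put $c=-x\ln(1-p)$ and write $W=\lceil xX/c\rceil$, with $X$ standard exponential. Then $W\le x$ if and only if $X\le c$.

On this event, put $Y=-\ln(1-X/c)$, and let $v=\ln(n/x)$. Since $x-W\ge xe^{-Y}-1$, we have $\Psi(x-W)\le V(v+Y)+A/s$. It thus suffices to show that
$$\mathcal E:=\mathbb E[V(v+Y)-V(v);\,X\le c]-e^{-c}V(v)\le(1+o(1))\Pr(X\le c).$$
Given $X\le c$, the variable $X/c$ has a decreasing density on $[0,1]$, so $Y$ is stochastically dominated by a standard exponential. Put $c_0=\ln(v_0/(2A))$, so that $c_0\sim A$. There are three cases.

- Suppose $v\le v_0/2$. Then $V(v+Y)-V(v)\le Y+A(Y-v_0/2)_+$, so $\mathcal E\le(1+Ae^{-v_0/2})\Pr(X\le c)$.
- Suppose $v>v_0/2$ and $c\le c_0$. The slope of $V$ is at most $A$, so $\mathcal E\le A-e^{-c_0}v_0/2=0$.
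- Suppose $c>c_0$. Use $-\ln(1-y)\le y+y^2$ where $X\le c/2$, and bound the density of $X$ by $e^{-c/2}$ elsewhere. This gives
$$\mathcal E\le A\,\mathbb E[Y;X\le c]\le A\Big(\frac1c+\frac2{c^2}+ce^{-c/2}\Big)\le1+o(1).$$
In this case $\Pr(X\le c)=1-o(1)$.

*Step 3: Summing over ticks.* Start with the value $\Psi(n)=0$. At each tick $t$, replace the value by $\Psi(n-t)$, and stop if $n-t\le s$. If no further tick occurs, replace the value by $0$ and stop.

The final value is $V(u)$ if some tick occurs at a time $t\ge n-s$, and $0$ otherwise. By (4), its expectation is at most $(1+o(1))\,\mathbb E\sum_t\xi_t$. ∎

### A.4 Proof of Theorem 5.2

Let $\xi_t$ indicate a mistake on $z_t$, and put $M=\sum_t\xi_t$ and $p_t=\mathrm{err}(\theta_t)$. A mistake costs at least one bit, so $M\le L_{\rm preq}=R+\hat L$.

Let $s=\lceil(\ln m)^2\rceil$. Since the learner is conservative,
$$p_m\le\mathbf 1\{\xi_t=1\text{ for some }t\ge m-s\}+\frac1s\sum_{t<m}p_t .$$
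Take expectations, apply Lemma 5.1 with $n=m$, and use $\sum_{t<m}\mathbb Ep_t=\mathbb EM$. This gives $\mathbb Ep_m\le(1+o(1))\mathbb EM/\Lambda_m$.

Optimality follows from Theorem 4.1 with $\beta=\kappa=1+1/m$. ∎

### A.5 Two lemmas on maximum likelihood learners

Shift and rescale the losses so that they lie in $\{0,1,\dots,B\}$, where $B=\beta/\kappa$. This divides both $R$ and $G$ by $\kappa$.

Let $L_t^*=\min_\theta L_t(\theta)$, and let $\bar\theta_t$ be the first minimizer in the enumeration. Both are symmetric functions of $z_1,\dots,z_t$. The regret decomposes as
$$R=\sum_{t=1}^m\rho_t,\qquad\rho_t=L_t(\theta_{t-1})-L_t^*=\ell(\theta_{t-1},z_t)-(L_t^*-L_{t-1}^*)\ge0 .$$

Say that a *change* occurs at $t$ if $\theta_t\ne\theta_{t-1}$. We use the tie-breaking rules only through the following property.

**(T)** *Let $s<t$ and $\theta_s=\dots=\theta_{t-1}$. If $\theta_s$ minimizes $L_t$ and $\bar\theta_t$ minimizes $L_s$, then no change occurs at $t$.*

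For warm start, this holds by definition. For fixed order, $\bar\theta_s$ and $\bar\theta_t$ each minimize both $L_s$ and $L_t$, so neither can precede the other.

**The budget.** Put $r_t=\mathbb E\,\mathrm{risk}(\theta_t)$, $r^*=\inf_\theta\mathrm{risk}(\theta)$, and $a_t=\mathbb EL_t^*\le tr^*$. The ratio $a_t/t$ is nondecreasing. Indeed, $tL_{t+1}^*$ is the sum of the losses of $\bar\theta_{t+1}$ on the $t+1$ leave-one-out samples, and each of these has mean at least $a_t$.

Let $m_0=\lceil m/2\rceil$ and $g_t=r_t-a_{m_0}/m_0\ge0$. For every $n\le m$,
$$\sum_{t<n}(r_t-r^*)+(nr^*-a_n)=\mathbb E\sum_{t\le n}\rho_t\le\mathbb ER ,$$
and all terms on the left are nonnegative. Using this with $n=m$ and $n=m_0$, together with the monotonicity of $a_t/t$, we obtain
$$\sum_{t=m_0}^{m-1}g_t\le2\,\mathbb ER,\qquad\mathbb EG\le g_m .\tag{5}$$

**The reference model.** Fix a deterministic time $\tau$ with $m_0\le\tau<m$. For $t\ge\tau$, let $D_t=L_t(\theta_\tau)-L_t^*\ge0$, so that $D_\tau=0$. For $\tau\le s<t\le m$, put
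$$d_{t,i}=\ell(\theta_\tau,z_i)-\ell(\bar\theta_t,z_i),\qquad S_{s,t}=\sum_{i=s+1}^td_{t,i}.$$
Expanding the sum gives
$$S_{s,t}=D_t-D_s+\big[L_s(\bar\theta_t)-L_s^*\big]\ge D_t-D_s .\tag{6}$$

Permuting $z_{\tau+1},\dots,z_t$ preserves the law of the data and leaves $\theta_\tau$, $\bar\theta_t$, and $D_t$ unchanged. Also, $\mathbb E\,\ell(\bar\theta_t,z_i)=a_t/t$ for $i\le t$, by symmetry. Hence $\Delta_t:=S_{\tau,t}/(t-\tau)$ satisfies
$$\Delta_t\ge0,\qquad\mathbb E\Delta_t=r_\tau-a_t/t\le g_\tau .\tag{7}$$

**Lemma A.1.** *For each $t\in(\tau,m]$, the probability that the first change after $\tau$ occurs at $t$ is at most $g_\tau$. Moreover, $\mathbb E\max_{\tau\le t\le m}D_t\le(m-\tau)g_\tau$.*

*Proof.* We use the following form of the cycle lemma. Take $n$ real numbers with sum $S\ge0$, extend them periodically, and let $W_j$ be their partial sums. Put $\mu_j=\min_{j<i\le j+n}(W_i-W_j)$. Then
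$$\sum_{j=0}^{n-1}(\mu_j)_+\le S.$$
To see this, let $j_1<\dots<j_k$ be the indices in $[0,n)$ with $\mu_j>0$, and put $j_{k+1}=j_1+n$. Then $\mu_{j_l}\le W_{j_{l+1}}-W_{j_l}$, and these differences sum to $S$.

Apply this to $d_{t,t},d_{t,t-1},\dots,d_{t,\tau+1}$. By permutation invariance, all the $\mu_j$ have the same law. Thus (7) gives
$$\mathbb E\Big(\min_{\tau\le s<t}S_{s,t}\Big)_+\le g_\tau .\tag{8}$$

Suppose the first change after $\tau$ occurs at $t$. Then $D_s=0$ for all $s\in[\tau,t)$. By (6), each $S_{s,t}$ is the sum of the two nonnegative integers $D_t$ and $L_s(\bar\theta_t)-L_s^*$. By (T), these are not both zero. So the minimum in (8) is at least $1$, which proves the first claim.

At time $t$, the running maximum of $D$ increases by $\big(\min_{\tau\le s<t}(D_t-D_s)\big)_+$. By (6) and (8), this has mean at most $g_\tau$, which proves the second claim. ∎

Call $t\in(\tau,m]$ *regular* if
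$$\ell(\theta_\tau,z_t)=\ell(\bar\theta_t,z_t)=L_t^*-L_{t-1}^* .$$
Equivalently, $d_{t,t}=0$ and $D_t=D_{t-1}$. Let $N$ be the number of irregular times in $(\tau,m]$.

**Lemma A.2.** *For every integer $k\ge1$, we have $\mathbb E\min\{N,k^2\}\le5k(m-\tau)g_\tau$.*

*Proof.* Let $\varphi$ have derivative $\varphi'(x)=\min\{(x+1)_+,\,k+1\}$. It is convex and nondecreasing, with $\varphi''=1$ on $(-1,k)$. By (6), $D_{t-1}\ge D_t-d_{t,t}$. We claim that
$$\varphi(D_{t-1})-\varphi(D_t)\ge-\varphi'(D_t)\,d_{t,t}+\tfrac12\mathbf 1\{t\text{ irregular},\ D_t<k\}.\tag{9}$$

If the indicator is zero, this follows from monotonicity and convexity. Suppose it is one. If $d_{t,t}\ne0$, then $|d_{t,t}|\ge1$ and $\varphi''=1$ on $(D_t-1,D_t+1)$, which supplies the extra $\frac12$. If $d_{t,t}=0$, then $D_{t-1}\ge D_t+1$, and the left side is at least $1$.

Sum (9) over $t\in(\tau,m]$. The left side sums to $\varphi(0)-\varphi(D_m)\le0$. By permutation invariance and (7),
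$$\mathbb E[\varphi'(D_t)d_{t,t}]=\mathbb E[\varphi'(D_t)\Delta_t]\le(k+1)g_\tau .$$
Write $c=(m-\tau)g_\tau$. The expected number of irregular times with $D_t<k$ is then at most $2(k+1)c$. By Lemma A.1, $\Pr(\max_tD_t\ge k)\le c/k$. Hence
$$\mathbb E\min\{N,k^2\}\le2(k+1)c+kc\le5kc.\qquad∎$$

### A.6 Proof of Theorem 5.3

For parts 1 and 2 we keep the normalization of Appendix A.5. Let $s\ge1$ and $m_0\le\sigma\le m-s$. We have $r_m\le r_\sigma+B\Pr(\theta_m\ne\theta_\sigma)$.

If $\theta_m\ne\theta_\sigma$, then either a change occurs in $(\sigma,m-s]$, or the first change after $\sigma$ occurs at one of the last $s$ times. Lemma A.1, with reference time $\sigma$, therefore gives
$$g_m\le B\Big(2sg_\sigma+\Pr\big(\text{a change occurs in }(\sigma,m-s]\big)\Big).\tag{10}$$

**Part 1.** For $0\le j\le\lfloor\log_2m\rfloor-2$, let $\gamma_j$ be the sum of $g_t$ over the window $m-2^{j+1}\le t<m-2^j$. These windows are disjoint and lie in $[m_0,m)$, so $\sum_j\gamma_j\le2\mathbb ER$ by (5).

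Apply (10) with $s=2^j$ and with $\sigma$ minimizing $g_t$ over the $j$-th window, so that $sg_\sigma\le\gamma_j$. By Lemma A.1 with reference time $t-1$, a change occurs at $t$ with probability at most $g_{t-1}$. The probability in (10) is therefore also at most $\gamma_j$. Thus $g_m\le3B\gamma_j$ for every $j$. Averaging over $j$ and using (5) proves part 1.

**Part 2.** Write $U=\ln m$, and let $m$ be large.

*Step 1: Choosing the reference.* Among the $\lceil U/\ln U\rceil$ largest indices $j$ above, one has $\gamma_j\le2\,\mathbb ER\,\ln U/U$. Let $\tau$ minimize $g_t$ over that window. Then
$$c:=(m-\tau)g_\tau\le\frac{4\,\mathbb ER\,\ln U}U,\qquad\ln(m-\tau)\sim U .\tag{11}$$
From now on, regularity refers to this $\tau$.

*Step 2: Dividing the run into stages.* Put
$$k=\lceil(\ln U)^3\rceil,\qquad q=\lceil U^2\rceil,\qquad b=\lfloor(m-\tau)^{1/k^2}\rfloor,\qquad u=\ln\frac{b-1}{2q}.$$
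Then $u\sim U/k^2$, and hence $k^2u\ln u\sim\Lambda_m$. The stages $I_i=(m-b^i,\,m-b^{i-1}]$, for $1\le i\le k^2$, are disjoint subsets of $(\tau,m]$.

Fix $i$ and let $s=b^{i-1}$. Since $2q\le b$, the interval $[m-2qs,\,m-qs)$ lies in $[\tau,m)$. By (5), it contains a time $\sigma$ with $g_\sigma\le2\mathbb ER/(qs)$. Let $C_i$ be the event that a change occurs in $(m-2qs,\,m-s]$. Then (10) gives
$$g_m/B\le4\,\mathbb ER/q+\Pr(C_i).\tag{12}$$

*Step 3: A conservative process within each stage.* At a regular time $t$,
$$\rho_t=\ell(\theta_{t-1},z_t)-\ell(\theta_\tau,z_t),$$
and $\bar\theta_t$ minimizes $L_{t-1}$. By (T), a change at a regular time therefore requires $\rho_t\ge1$.

Define an auxiliary sequence $\tilde\theta_t$ on stage $i$, starting from $\theta_{m-b^i}$. For $t\in I_i$, put
$$\xi_t=\mathbf 1\{\ell(\tilde\theta_{t-1},z_t)>\ell(\theta_\tau,z_t)\},$$
and update as follows.

- If $\xi_t=0$, set $\tilde\theta_t=\tilde\theta_{t-1}$.
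- If $\xi_t=1$ and all times of the stage up to and including $t$ are regular, set $\tilde\theta_t=\theta_t$.
- Otherwise set $\tilde\theta_t=\theta_\tau$. All later $\xi$'s in the stage are then zero.

This process is adapted to the filtration generated by the seed and the data. The conditional probability that $\xi_{t+1}=1$ is a function of $(\tilde\theta_t,\theta_\tau)$. Hence the hypothesis of Lemma 5.1 holds.

Let $F_i$ be the event that $I_i$ contains an irregular time. Before the first such time, induction gives $\tilde\theta_t=\theta_t$ and $\xi_t=\mathbf 1\{\rho_t\ge1\}$. From that time on, at most one $\xi_t$ equals $1$. Thus
$$\sum_{t\in I_i}\xi_t\le\sum_{t\in I_i}\rho_t+\mathbf 1_{F_i}.$$

On $C_i\setminus F_i$, some $\xi_t$ equals $1$ within the last $2qs$ steps of the stage. The stage has length $(b-1)s$, and $2qs\ge u$. Lemma 5.1 yields
$$\Pr(C_i)\le2\Pr(F_i)+\frac{1+o(1)}{u\ln u}\,\mathbb E\sum_{t\in I_i}\rho_t .\tag{13}$$

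*Step 4: Averaging over stages.* By Lemma A.2,
$$\sum_i\Pr(F_i)\le\mathbb E\min\{N,k^2\}\le5kc.$$
Substitute (13) into (12) and average over the $k^2$ stages:
$$\frac{g_m}B\le\frac{4\,\mathbb ER}q+\frac{10c}k+\frac{(1+o(1))\,\mathbb ER}{k^2u\ln u}.$$
By (11), the first two terms sum to $O\big(\mathbb ER/(U\ln^2U)\big)$. The last term is $(1+o(1))\mathbb ER/\Lambda_m$. All estimates are uniform in the class, the distribution, the learner, and $B$. Since $\mathbb EG\le g_m$, part 2 follows.

**Part 3.** We return to the original units. The upper bound follows from part 2 and $G\le\beta$.

For the lower bound, take the instance satisfying (3), with regret $R'$ and gap $G'$. Put
$$\Lambda'=1+(1+\eta)(w+1)(1+\ln m)\sim\Lambda_m,\qquad\alpha=\min\{1,\,r/(\kappa\Lambda')\}.$$
Add one timer at the front of the enumeration, driven by a new independent input bit. Choose its error rate so that the event $E$ that it errs on at least one of the $m$ examples has probability $\alpha$.

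Outside $E$, the regret is zero and the gap is nonnegative. On $E$, the new timer costs $\kappa$ bits once, after which the learner holds the same models as in the original instance. Hence
$$R\le\mathbf 1_E(\kappa+R'),\qquad G\ge\mathbf 1_EG' .$$
The event $E$ is independent of $(R',G')$. Therefore $\mathbb ER\le\alpha\kappa\Lambda'\le r$ and $\mathbb EG\ge(1-o(1))\alpha\beta$. The class is finite, the learner uses a fixed order, and $\hat L=0$. ∎
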